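\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Dissipative Bilinear Control Systems\\ with the Same Reachable Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stefanatos and Khaneja computed the infinite horizon reachable sets of a class of bilinear systems, each specified by an irreducible real $n\times n$ matrix $A$ with $A+A^T$ negative definite. We ask whether these sets determine $A$. Diagonal scaling and principal pivoting leave their closures unchanged. For even $n$ we prove that there is no other ambiguity: the closed reachable set of one strictly positive starting point determines $A$ up to these operations. For odd $n$ the same holds with exactly one family of exceptions, which come from real elliptic curves of degree $n$. Exceptions occur for every odd $n\geq3$, and each exceptional set belongs to exactly two inequivalent systems. No genericity is assumed.
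\end{abstract}

\section{Introduction-Statement of the Problem}

Let $\xi>0$ and compare the matrices
\begin{equation}\label{pair}
\begin{bmatrix}-\xi&-1\\1&-\xi\end{bmatrix},\qquad
\begin{bmatrix}-\sqrt{1+\xi^2}&1\\1&-\sqrt{1+\xi^2}\end{bmatrix}
\end{equation}
as coefficients $A=\{a_{ij}\}$ of the control system
\begin{equation}\label{system}
\dot r_i=\sum_{j=1}^n a_{ij}u_iu_jr_j\,,\qquad |u_i(t)|\leq1 .
\end{equation}
The first describes two coherently coupled spins under transverse relaxation. From $r=(1,0)$, the supremum of $r_2$ is $\sqrt{1+\xi^2}-\xi$ \cite{KRLG}. The second is symmetric and describes relaxation with no coherent coupling. Yet it has the same optimal efficiency. In fact, given unlimited time, the two systems can approach exactly the same states from every starting point. Our aim is to find all coincidences of this kind.

Stefanatos and Khaneja \cite{SK} obtain (\ref{system}) from the bilinear system $\dot x=-Vy$, $\dot y=Vx+Ay$, with diagonal control $V$, by passing to the radii $r_i=\sqrt{x_i^2+y_i^2}$. They take $A$ to be \emph{dissipative}, $A+A^T\prec0$, and \emph{irreducible}, which we understand to mean that its directed graph is strongly connected. We call the indices $i$ \emph{sites}. For $p\geq0$, let $R_A(p)$ be the closure of the set of vectors $(r_1^2,\ldots,r_n^2)$ attainable, in any time, from $r_i(0)=\sqrt{p_i}$. The semidefinite program of \cite{SK} computes this set from $A$. We study the opposite direction.

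\begin{problem}\label{prob}
Given an irreducible dissipative $A$ and a point $p$ with positive entries, find all irreducible dissipative $A'$ with $R_{A'}(p)=R_A(p)$.
\end{problem}

Some solutions come from symmetry. The graph
\[
\Lambda_A=\{(y,z)\in\R^n\times\R^n: z=-Ay\}
\]
is an $n$-dimensional subspace on which $\sum y_iz_i$ is positive definite. Every such subspace is the graph of a dissipative matrix. Two operations preserve each product $y_iz_i$. A \emph{scaling} replaces $(y_i,z_i)$ by $(y_i/t_i,t_iz_i)$, $t_i\neq0$, and so replaces $A$ by $TAT$ with $T=\diag(t_i)$. A \emph{pivot} at site $i$ exchanges $y_i$ and $z_i$. For instance, pivoting at all sites gives $A^{-1}$. Matrices related by scalings and pivots are called \emph{equivalent}.

The remaining solutions are described by the cone
\[
L_A=\{d\in\R^n:Q_A(d)\succeq0\},\qquad Q_A(d)=-(DA+A^TD),\quad D=\diag(d).
\]
We will see that this is the normal cone of $R_A(p)$ at $p$.

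An \emph{elliptic normal curve} is a smooth curve of genus one and degree $n$ that spans $\mathbb P^{n-1}$. Let $n\geq3$ be odd, and take a real such curve with two real components. Exactly one component, the \emph{oval}, meets real hyperplanes an even number of times, counted with multiplicity. It lifts to two opposite closed curves of rays in $\R^n$. If the other component passes through all $n$ coordinate points, we call the convex cone generated by either lift an \emph{elliptic cone}. We write $\one=(1,\ldots,1)$.

\begin{theorem}\label{main}
Let $A,A'$ be irreducible dissipative $n\times n$ matrices, $n\geq2$.
\begin{enumerate}
\item[(a)] If they are equivalent, then $R_A(p)=R_{A'}(p)$ for all $p\geq0$.
\item[(b)] If $R_A(p)=R_{A'}(p)$ for one $p$ with positive entries, then they are equivalent, unless $n$ is odd and $L_A$ is an elliptic cone.
\item[(c)] For every odd $n\geq3$ there are elliptic cones with $\one$ in their interior. Each is the cone of exactly two equivalence classes of irreducible dissipative matrices.
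\end{enumerate}
\end{theorem}

The closest earlier result that we know is Loewy's \cite{Loewy}: the cone of \emph{all} symmetric solutions of the Lyapunov inequality determines a real stable matrix up to a positive factor and inversion. Only the diagonal solutions, studied for example in \cite{BBP,HS}, are visible here. Pivots are classical \cite{Tsat}, and part (a) is an easy consequence of \cite{SK}.

The count in (c) for $n=3$ is Vinnikov's count of the definite determinantal representations of a smooth hyperbolic cubic, see \cite{PSV}. For larger $n$, Kummer and Sinn \cite{KS} proved that the hypersurfaces bounding elliptic cones have definite determinantal representations. Our main contribution is part (b), which says that nothing else can cause an ambiguity, together with the upper bound of two in every dimension. The use of unique factorization follows the approach of Al Ahmadieh and Vinzant \cite{AV} to principal minors.

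Section \ref{det} turns Problem \ref{prob} into a question about one polynomial. Section \ref{number} shows that there are at most two classes of solutions, and only one for even $n$. Section \ref{elliptic} identifies the exceptions, and Section \ref{examples} treats the systems of \cite{SK}.

\section{\label{det}Reduction to a Determinant}

In this section $A$ is dissipative but need not be irreducible. We drop the subscript $A$ when possible. The first statement below is the dual form of the result of \cite{SK}.

\begin{lemma}\label{dual}
(a) $R_A(p)=\{q\geq0: d^Tq\leq d^Tp\ \text{for all}\ d\in L\}$. If $p>0$, then $L$ is the normal cone of $R_A(p)$ at $p$.

(b) $A$ is irreducible if and only if every nonzero $d\in L$ has positive entries.
\end{lemma}

\begin{proof}
(a) With $y_i=u_ir_i$, we have $\frac{d}{dt}r_i^2=2y_i(Ay)_i$. Let $K$ be the cone of vectors $(2(AM)_{ii})_i$ with $M\succeq0$. The entries of such a vector sum to at most $-c\operatorname{tr}M$, with $c>0$, so $K$ is closed. Its polar is $L$. Both assertions will therefore follow from $R_A(p)=(p+K)\cap\R^n_+$. The inclusion $\subset$ is clear.

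Suppose that $p,q>0$ and that $q-p\in K$ corresponds to $M=\sum m_sm_s^T$. As in \cite{SK}, cycle through the values $y=\varepsilon m_s$ in many rounds, spending total time $\varepsilon^{-2}$ on each. The path ends at $q$ and stays near the segment from $p$ to $q$, so $|u_i|\leq1$ for small $\varepsilon$. For $p,q\geq0$, apply this to $p+\eta\one$ and $q+\eta\one$. For a fixed control the flow of (\ref{system}) is a linear contraction. As $\eta\to0$, these controls therefore steer $p$ arbitrarily close to $q$.

(b) The diagonal of $Q(d)$ shows that $L\subset\R^n_+$. If $d\in L$ has support $S$, the rows of $Q(d)$ outside $S$ vanish. Hence $a_{ji}=0$ for $j\in S$, $i\notin S$. Conversely, if these entries vanish, the indicator vector of $S$ lies in $L$.
\end{proof}

The matrix $Q(d)$ represents the quadratic form $2\sum d_iy_iz_i$ on $\Lambda$. Put
\[
h(d)=\frac{\det Q(d)}{\det Q(\one)}\,,\qquad
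G(d)=h(d)\,PQ(d)^{-1}P^T,\qquad P=\begin{bmatrix}I\\-A\end{bmatrix}.
\]
The entries of $G$ are forms of degree $n-1$, and the range of $G(\one)$ is $\Lambda$. Neither $h$ nor $G$ depends on the choice of a basis in $\Lambda$. A scaling or pivot $\sigma$ therefore replaces $Q$ by a congruent pencil, fixes $h$ and $L$, and sends $G$ to $\sigma G\sigma^T$. With Lemma \ref{dual}, this proves Theorem \ref{main}(a).

The interior of $L$ is the \emph{open cone} $\{Q\succ0\}$. It is the component of $\{h\neq0\}$ containing $\one$.

Intersect $\Lambda$ with $y_i=0$, or with $z_i=0$, and forget site $i$. The result is the graph of a dissipative matrix of size $n-1$, a principal submatrix of $A$ in the first case and a Schur complement in the second. We call these the two \emph{minors at $i$}. Taking minors at different sites commutes.

We write $\partial_i=\partial/\partial d_i$, and $\doteq$ for equality up to a nonzero constant factor. The polynomial $h$ is regarded as a quadratic in $d_i$, with a root at $\infty$ if its degree is one. Its discriminant is $\disc_ih$.

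\begin{lemma}\label{disc}
(a) The $2\times2$ diagonal block of $G$ at site $i$ is
\[
\begin{bmatrix}Y_i&\partial_ih/2\\ \partial_ih/2&Z_i\end{bmatrix},
\]
where $Y_i,Z_i$ are positive multiples of the polynomials of the two minors at $i$. Moreover,
\begin{equation}\label{factor}
\disc_ih=4Y_iZ_i .
\end{equation}

(b) The polynomial $h$ is square-free. Let $g$ be an irreducible factor and $K_g$ the fraction field of $\R[d]/(g)$. Over $K_g$, $Q$ has corank one and $G$ has rank one. If $g$ does not involve $d_i$, it divides both $Y_i$ and $Z_i$.

(c) Fix the variables other than $d_i$ in the open cones of both minors at $i$. Then $h$ has a lower and an upper root, $0\leq\rho_-<\rho_+\leq\infty$, and $Q\succ0$ exactly for $\rho_-<d_i<\rho_+$.
\end{lemma}

\begin{proof}
(a) Let the vectors $v,w$ represent the functionals $y_i,z_i$ on $\Lambda$. Increasing $d_i$ by $t$ adds $t(vw^T+wv^T)$ to $Q$, and so multiplies $h$ by
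\[
(1+t\,v^TQ^{-1}w)^2-t^2(v^TQ^{-1}v)(w^TQ^{-1}w).
\]
This gives the off-diagonal entry and (\ref{factor}). Also, $v^T(\operatorname{adj}Q)v$ is a positive multiple of the determinant of $Q$ restricted to $v^\perp$, and likewise for $w$.

(b) A repeated factor involving $d_i$ would give $\disc_ih=0$, whereas $Y_i(\one)Z_i(\one)>0$. So $h$ is square-free, and some $\partial_ih$ is nonzero in $K_g$. Then $\operatorname{adj}Q\neq0$ over $K_g$, which gives the ranks. If $g$ does not involve $d_i$, then $g^2$ divides $Y_iZ_i$. Both $Y_i$ and $Z_i$ are square-free, by the first assertion applied to the minors, so $g$ divides both.

(c) A principal submatrix of size $n-1$ is positive definite, so $Q\succ0$ if and only if $h>0$. This set of values $d_i$ is convex and lies in $(0,\infty)$. The discriminant is positive by (\ref{factor}), and the claim follows.
\end{proof}

\begin{theorem}\label{poly}
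For dissipative $A,A'$ and $p>0$, the three equalities $R_A(p)=R_{A'}(p)$, $L_A=L_{A'}$ and $h_A=h_{A'}$ are equivalent.
\end{theorem}

\begin{proof}
It remains only to show that $L_A=L_{A'}$ implies $h_A=h_{A'}$. Let $g$ be an irreducible factor of $h_A$, involving $d_i$ say. For generic values of the other variables near $\one$, it has a finite root in $d_i$. By Lemma \ref{disc}(c) this root lies on the boundary of $L_A$, where $h_{A'}$ vanishes. The resultant of $g$ and $h_{A'}$ in $d_i$ is thus zero, and $g$ divides $h_{A'}$. Since $h_A$ is square-free, it divides $h_{A'}$. The degrees and the values at $\one$ agree.
\end{proof}

\section{\label{number}Remarks on the Number of Solutions}

Let $A,A'$ be irreducible and dissipative, with the same polynomial $h$. Primes denote objects attached to $A'$. We call $A,A'$ \emph{twins} if they are not equivalent.

By (\ref{factor}), $Y_iZ_i=Y_i'Z_i'$. Site $i$ is \emph{matched} if these factorizations agree, that is, if $Y_i'\doteq Y_i$ or $Y_i'\doteq Z_i$. If $\disc_ih$ is a square, all four square-free factors are proportional and $i$ is matched. For $f,g$ of degree at most one in $d_i$, we use the bracket
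\[
[f,g]_i=g\,\partial_if-f\,\partial_ig\,,\qquad \disc_i(fg)=[f,g]_i^2 .
\]

\begin{lemma}\label{match}
$A$ and $A'$ are equivalent if and only if all sites are matched.
\end{lemma}

\begin{proof}
Necessity follows from the transformation rule for $G$. Conversely, if all sites are matched, pivot and scale $A'$ so that $G$ and $G'$ have the same diagonal blocks. For each irreducible factor $g$ of $h$, write $G=vv^T$ and $G'=v'v'^T$ over the algebraic closure of $K_g$. The two-component parts at site $i$ satisfy $v_i'=\pm v_i$. They vanish unless $g$ involves $d_i$. We make all these signs positive, one site at a time.

If only one factor involves $d_i$, a scaling by $\pm1$ suffices. Otherwise $h=g_1g_2g_0$, with $g_1,g_2$ irreducible of degree one in $d_i$ and $g_0$ free of $d_i$. The discriminant is then a square. After the same scaling of both matrices,
\[
2Y_i=2Z_i=\pm g_0[g_1,g_2]_i .
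\]
Compare this with $\partial_ih=g_0(g_2\partial_ig_1+g_1\partial_ig_2)$. It follows that $v_i$ is a multiple of $(1,1)$ for one of $g_1,g_2$, and of $(1,-1)$ for the other. A pivot at $i$ thus changes one of the two signs, and scaling by $-1$ changes both.

Now $G\equiv G'$ modulo every irreducible factor of $h$, and hence modulo $h$. The degrees force $G=G'$, so $\Lambda=\Lambda'$.
\end{proof}

\begin{lemma}\label{four}
Let $A,A'$ be twins. Then $h$ is irreducible over $\R$ and $n\geq3$. For every site $i$ there are pairwise coprime forms $f_1,\ldots,f_4$, of degree at most one in each variable, such that
\begin{equation}\label{ff}
Y_i\doteq f_1f_2,\quad Z_i\doteq f_3f_4,\qquad Y_i'\doteq f_1f_3,\quad Z_i'\doteq f_2f_4 .
\end{equation}
For each $j\neq i$, their roots in $d_j$ are four distinct functions of the other variables, $\infty$ being allowed. Near $\one$, the two lower roots belong either to $f_1,f_4$ or to $f_2,f_3$.
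\end{lemma}

\begin{proof}
Some site is unmatched, and the irreducible factor $g$ involving its variable must be quadratic in that variable. Since $G$ and $G'$ have rank one over $K_g$, the products $Y_jY_j'$ and $Z_jY_j'$, for all $d_j$ occurring in $g$, represent a single class $\delta$ in $K_g^*$ modulo squares.

Let $F_j$ be the field of rational functions free of $d_j$. If $g$ is quadratic in $d_j$, then $K_g=F_j(\sqrt{Y_jZ_j})$. In this case, for $\varphi\in F_j$,
\begin{equation}\label{square}
\varphi\text{ is a square in }K_g\iff \varphi\text{ or }\varphi Y_jZ_j\text{ is a square in }F_j .
\end{equation}
At the unmatched site this gives $\delta\neq1$.

If $g$ had degree one in some variable, that site would be matched, and then $\delta=1$. So $g$ and $h/g$ involve disjoint sets of variables. The open cone is therefore invariant under multiplying all the variables of $g$ by a positive number. By Lemma \ref{dual}(b), $h/g$ is constant. Thus $h$ is irreducible. This excludes $n=2$, where $h$ is a binary quadratic form with real roots.

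Fix $i\neq j$. We claim that neither $Y_i'/Y_i$ nor $Y_i'/Z_i$ is free of $d_j$. Otherwise $\delta$ is represented by a square-free polynomial $\varphi$, free of $d_i$ and $d_j$ and nonnegative near $\one$. It is not constant, since $\delta\neq1$. Let $f$ be an irreducible factor of $\varphi$. Applying (\ref{square}) to $\varphi Y_iY_i'$ and to $\varphi Y_jY_j'$ shows that $f$ divides $Y_iZ_i$ and $Y_jZ_j$. After pivoting $A$, it divides $Y_i$ and $Y_j$.

Let superscripts denote deletion of rows and columns. By Lemma \ref{disc}(b) for the minors, $f$ also divides $\det Q^{(ij)}$, and $Q^{(i)},Q^{(j)},Q^{(ij)}$ all have corank one over $K_f$. The null vector of $Q^{(i)}$ has zero $j$th entry, because the corresponding diagonal cofactor vanishes. It is therefore the null vector of $Q^{(ij)}$,padded with zeros. The same holds for $Q^{(j)}$. This vector is annihilated by every row of $Q$, so $f$ divides $h$. That contradicts irreducibility and proves the claim.

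By Lemma \ref{disc}(c), near $\one$ each of $Y_i,Z_i,Y_i',Z_i'$ has one root in $d_j$ below $1$ and one above $1$. These roots are analytic functions of the other variables, with values in the projective line. Each factorization of $Y_iZ_i$ thus pairs its two lower roots with its two upper roots. By the claim, the two pairings differ. In particular the four roots are distinct.

This holds for every $j$, so $Y_i,Z_i$ are coprime, as are $Y_i',Z_i'$. Take $f_1=\gcd(Y_i,Y_i')$, $f_2=\gcd(Y_i,Z_i')$, $f_3=\gcd(Z_i,Y_i')$ and $f_4=\gcd(Z_i,Z_i')$.
\end{proof}

Let $\pi_{ij}$ denote deletion of the coordinates $d_i,d_j$.

\begin{proposition}\label{parity}
At most two equivalence classes of irreducible dissipative matrices have the same cone. If $A,A'$ are twins, then $n=2k+1$ is odd, and for each $i$ the forms $f_1,\ldots,f_4$ have degree $k$ and span a space of dimension two. Furthermore, for $j\neq i$, all minors of $A$ and $A'$ at the pair of sites $i,j$ have the same polynomial $H\doteq[f_1,f_2]_j$. Their cone is $\pi_{ij}L$.
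\end{proposition}

\begin{proof}
There are only two ways to pair the lower roots with the upper roots, and inequivalent matrices give different pairings. This proves the first statement.

Apply (\ref{factor}) at $j$ to the minor $y_i=0$ of $A$. Its discriminant is a constant times $[f_1,f_2]_j^2$. Its two minors at $j$ therefore have the same polynomial, proportional to $[f_1,f_2]_j$. The same applies to the minor $z_i=0$, with $[f_3,f_4]_j$. Exchanging $i$ and $j$, we see that all four minors of $A$ at $i,j$ share one polynomial $H$. Likewise those of $A'$ share a polynomial $H'$, and
\begin{equation}\label{brackets}
[f_1,f_2]_j\doteq[f_3,f_4]_j\doteq H,\qquad
[f_1,f_3]_j\doteq[f_2,f_4]_j\doteq H'.
\end{equation}

Let $\Omega,\Omega'$ be the corresponding open cones, and let $\rho_s$ be the root of $f_s$ in $d_j$. Pivoting $A'$ at $i$ if necessary, assume that $\rho_1,\rho_4$ are the lower roots near $\one$. Lemma \ref{disc}(c) and connectedness give
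\begin{equation}\label{order}
\rho_1<\rho_2,\ \rho_4<\rho_3\ \text{ on }\Omega,\qquad
\rho_1<\rho_3,\ \rho_4<\rho_2\ \text{ on }\Omega'.
\end{equation}
At a zero of $H$ in $\Omega'$, (\ref{brackets}) would give $\rho_1<\rho_3=\rho_4<\rho_2=\rho_1$. So there is no such zero, and $\Omega'\subset\Omega$. By symmetry $\Omega=\Omega'$, and Theorem \ref{poly} gives $H=H'$.

For a point of $\Omega$, (\ref{order}) lets us choose $d_j$ above both lower roots and below both upper roots. Lemma \ref{disc}(c) then supplies $d_i$ with $Q\succ0$. Since $\pi_{ij}L$ is closed by Lemma \ref{dual}(b), it contains $\overline\Omega$. The reverse inclusion follows by taking a principal submatrix.

Finally, $f_1/f_4$ and $f_2/f_3$ are nonconstant M\"obius functions of $d_j$. At the three distinct points $\rho_1,\rho_4,\rho_2$, their pairs of values are
\[
\left(0,\frac{[f_1,f_2]_j}{[f_1,f_3]_j}\right),\qquad
\left(\infty,\frac{[f_4,f_2]_j}{[f_4,f_3]_j}\right),\qquad
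\left(\frac{[f_1,f_2]_j}{[f_4,f_2]_j},0\right).
\]
These are constants, because $H=H'$. Hence $f_1/f_4$ is a M\"obius transform of $f_2/f_3$ with constant coefficients. Both fractions are in lowest terms, so $f_1,f_4$ are linear combinations of $f_2,f_3$. By (\ref{ff}), $f_2$ and $f_3$ have the same degree $k$. Thus $n-1=\deg f_1f_2=2k$.
\end{proof}

This proves Theorem \ref{main}(b) for even $n$.

\section{\label{elliptic}Reduction to an Elliptic Curve}

Throughout this section $n=2k+1\geq3$. The curve defining an elliptic cone $C$ can be written as $\mathbb C/\Gamma$, where $\Gamma=\Z+\omega\Z$, $\omega$ is purely imaginary, and the oval is $\R-\omega/2$. A real hyperplane section has an even number of points on the oval, so the sum of its points lies in $\R/\Z$. After a real translation it is linearly equivalent to $n$ times the origin.

The embedding is then given by a real basis $d(w)=(d_1(w),\ldots,d_n(w))$ of the $\Gamma$-periodic meromorphic functions with poles only on $\Gamma$, of order at most $n$. We choose its sign so that the values $d(w)$ on the oval generate $C$. Since the constant $1$ is a combination of the $d_i(w)$, the cone $C$ is closed.

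\begin{lemma}\label{hull}
Every boundary point of $C$ is a nonnegative combination of at most $k$ points of the oval. Suppose that a linear pencil $S(d)$ of symmetric $n\times n$ matrices is positive definite somewhere, and is positive semidefinite of rank at most two on the oval. Then $C=\{d:S(d)\succeq0\}$.
\end{lemma}

\begin{proof}
A supporting hyperplane meets the curve $2k+1$ times, with even multiplicity at each point of the oval. This gives the first claim. Hence $\rank S\leq2k<n$ on the boundary of $C$. The connected set $\{S\succ0\}$ contains the nonempty interior of $C$ and misses its boundary, so it equals that interior.
\end{proof}

The existence of a definite pencil for these cones is due to \cite{KS}. We give a direct construction of the two that we need.

\begin{proposition}\label{construct}
An elliptic cone $C$ with $\one$ in its interior is the cone of a pair of twins. For both twins, $Q$ has rank two on the rays of the oval and rank at least three at all other nonzero points of $C$.
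\end{proposition}

\begin{proof}
Consider the lattices
\[
\Gamma_1=\Z+2\omega\Z,\qquad \Gamma_2=2\Z+(1+\omega)\Z .
\]
Each has index two in $\Gamma$, is invariant under conjugation, and omits $\omega$. Fix one of them, $\Gamma_s$. Let $\psi(w)$ be the column formed by a real basis of the $\Gamma_s$-periodic functions with poles only on $\Gamma_s$, of order at most $n$. It embeds $\mathbb C/\Gamma_s$ as an elliptic normal curve.

The entries of
\[
\psi(w)\psi(w+\omega)^T+\psi(w+\omega)\psi(w)^T
\]
are $\Gamma$-periodic and real on the real axis. They have poles only on $\Gamma$, of order at most $n$. This matrix therefore equals $S(d(w))$ for a real linear pencil $S$.

On the oval $w+\omega=\bar w$, so
\[
S(d(w))=2\operatorname{Re}\bigl(\psi(w)\overline{\psi(w)}^T\bigr)\succeq0,
\]
and the rank is two. The entries of $\psi$ are linearly independent, so some sum of these matrices is definite. Lemma \ref{hull} gives $C=\{S\succeq0\}$. A positive combination involving two different points of the oval has rank at least three, since four distinct points of an elliptic normal curve are never collinear.

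For real $w$, both $\psi(w)$ and $\psi(w+\omega)$ are real. At each coordinate vector $e_i$, the quadratic form $S(e_i)$ is thus a product $2y_iz_i$ of real linear forms (at a pole, first multiply by a power of the local parameter). Since $S(\one)\succ0$, the $y_i$ form a coordinate system. Define $A$ by $z=-Ay$. Then $A$ is dissipative and $Q_A$ is congruent to $S$.

In particular $C\subset\R^n_+$. The hyperplane $d_i=0$ already contains $n-1$ points of the curve off the oval, so it cannot also touch the oval. By Lemma \ref{dual}(b), $A$ is irreducible.

Follow the two distinct linear factors of $S$ once around the real component $\R/\Z$. For $\Gamma_1$ each returns to itself, up to a scalar. For $\Gamma_2$ they are exchanged, since $1\equiv\omega$ modulo $\Gamma_2$. The two pencils are not congruent, so the two matrices are inequivalent.
\end{proof}

To obtain such a cone, start from any rectangular lattice. Take $n$ independent points of the component $\R/\Z$ as coordinate points. Then scale the basis vectors so that a generic interior point of the cone becomes $\one$. Propositions \ref{parity} and \ref{construct} now prove Theorem \ref{main}(c).

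For the converse we descend from $n$ to $n-2$, using two classical identities.

\begin{lemma}\label{classical}
The following hold over a field of characteristic zero.

(a) Regard a $2\times2\times2$ array as a pencil of $2\times2$ matrices. The discriminant of the determinant of this pencil is the same for all three choices of the pencil index.

(b) A form of bidegree $(2,2)$ has two discriminants, one in each pair of variables. These binary quartics have the same basic invariants of degrees two and three. Consequently, if one has four distinct roots, so does the other. If one is zero, the other is zero or has a root of multiplicity at least three.
\end{lemma}

\begin{proof}
The quantity in (a) is Cayley's hyperdeterminant, see \cite[Chapter 14]{GKZ}. For (b), see \cite[Chapter 2]{Duis}.
\end{proof}

\begin{lemma}\label{descent}
If $A,A'$ are twins and $n\geq5$, then so are their principal submatrices obtained by deleting any two sites $i,j$.
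\end{lemma}

\begin{proof}
By Proposition \ref{parity} the submatrices have the same cone, and by Lemma \ref{dual}(b) they are irreducible. Fix two further sites $l,m$. We show that $l$ is unmatched for the submatrices.

We allow complex coefficients, and scale the forms at site $i$ so that $f_3=f_1+f_2$. For $f$ in their span put
\[
\Delta(f)=\partial_jf\,\partial_lf-f\,\partial_j\partial_lf,\qquad
\Phi(s,t)=\Delta(sf_1+tf_2).
\]
These polynomials are free of $d_j,d_l$, and $\Phi(f_2,-f_1)=[f_1,f_2]_j[f_1,f_2]_l$. The Desnanot--Jacobi identity for the symmetric matrix $Q^{(i)}$ therefore reads
\begin{equation}\label{jacobi}
\Phi(f_2,-f_1)-f_1f_2N=B^2 .
\end{equation}
Here $N\doteq\det Q^{(ijl)}$, and $B$ is a multiple of an off-diagonal cofactor, of degree $2k-1$.

Modulo $f_1$, (\ref{jacobi}) says that $B^2\equiv f_2^2\Delta(f_1)$. If an irreducible factor of $f_1$ involves $d_j$, substitute its root for $d_j$. This shows that $\Delta(f_1)=\alpha_1^2$ for a polynomial $\alpha_1$, whose sign we choose so that this factor divides $B-f_2\alpha_1$. If there is no such factor, then $\Delta(f_1)=0$ and we put $\alpha_1=0$. Every irreducible factor of $f_1$ that is free of $d_j$ divides $\Delta(f_1)$, and hence both $\alpha_1$ and $B$.

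Thus $B\equiv f_2\alpha_1$ modulo $f_1$. Similarly $\Delta(f_2)=\alpha_2^2$ and $B\equiv f_1\alpha_2$ modulo $f_2$. Since $\deg f_1f_2=2k$, we get $B=f_2\alpha_1+f_1\alpha_2$.

The argument applies to each product in (\ref{ff}), so $\Delta(f_s)=\alpha_s^2$ for all four $s$. Substituting $B$ in (\ref{jacobi}), and doing the same for $A'$ with the pair $-f_1,f_3$, gives
\begin{equation}\label{NN}
N=(\alpha_1-\alpha_2)^2-\alpha_3^2,\qquad
N'\doteq(\alpha_1\pm\alpha_3)^2-\alpha_2^2
\end{equation}
for one choice of the sign.

The discriminant of $\Phi$ in $(s,t)$ is the product of four factors,
\[
\Theta=\prod(\alpha_1\pm\alpha_2\pm\alpha_3).
\]
By Lemma \ref{classical}(a), $\Theta=\disc_l[f_1,f_2]_j\doteq\disc_lH$. By Lemma \ref{disc}, this is a product of two quadratics in $d_m$, each with distinct roots. So $\Theta$ is nonzero and has no triple root in $d_m$.

The discriminant of $\Phi$ in $d_m$ vanishes at the four distinct points $(s:t)$ corresponding to $f_1,\ldots,f_4$, where $\Phi$ is a square. By Lemma \ref{classical}(b) it is not identically zero, and hence $\Theta$ has four distinct roots in $d_m$.

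By (\ref{NN}), $N'$ shares exactly one of these roots with $N$. It is therefore proportional to neither $N$ nor $\Theta/N$. Site $l$ is unmatched, and Lemma \ref{match} applies.
\end{proof}

\begin{proposition}\label{converse}
The cone $L$ of a pair of twins is an elliptic cone.
\end{proposition}

\begin{proof}
Let $n=3$. By Lemma \ref{four}, $\disc_1h$ is a product of four distinct linear forms. The cubic $h=0$ is then irreducible over $\mathbb C$ and has geometric genus one, so it is smooth. The boundary of $L$ gives a convex closed curve in the open positive triangle, which must be its oval. The coordinate points lie on the cubic, since $\rank Q(e_i)\leq2$, and they lie off the oval.

Let $n\geq5$. By Lemma \ref{descent} and induction, each $\pi_{ij}L$ is an elliptic cone, with curve $E_{ij}$. By Theorem \ref{main}(c), the pencil $Q^{(ij)}$ has the rank properties of Proposition \ref{construct}. We lift the curves $E_{ij}$ in three steps.

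\emph{Step 1: points of rank two.} Let $d\in L$ lie above a boundary point $d^0$ of $\pi_{ij}L$, and let $\mathcal N\subset\Lambda$ be the null space of $Q(d)$. The form is positive semidefinite, and its restriction to each of the four minors at $i,j$ is singular. Hence, for each choice of one coordinate from $\{y_i,z_i\}$ and one from $\{y_j,z_j\}$, both vanish on some nonzero vector of $\mathcal N$.

Suppose that $\dim\mathcal N\leq2$. If the four coordinates have no common nonzero null vector in $\mathcal N$, then $\dim\mathcal N=2$ and two of them are independent on $\mathcal N$. These two belong to the same site, say $j$, and then $y_i=z_i=0$ on $\mathcal N$. In either case, $\mathcal N$ contains a nonzero vector with $y_i=z_i=y_j=0$ and one with $y_i=z_i=z_j=0$. So $Y_j$ and $Z_j$ vanish at $d^0$ for all values of $d_i$.

Now $Y_j,Z_j$ are coprime, as are $Y_i,Z_i$, and $H$ is irreducible by Lemmas \ref{four} and \ref{descent}. The case $\dim\mathcal N\leq2$ therefore confines $d^0$ to a subvariety of codimension two. For a generic boundary point $d^0$, and every $d\in L$ above it, we conclude that
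\[
\rank Q(d)=n-3=\rank Q^{(ij)}(d^0).
\]
In other words, deleting coordinates $i,j$ is injective on the range of $Q(d)$.

Write $d^0$ as a sum of at most $k-1$ points on rays of the oval. Lift each to $L$, and take $d$ to be the sum of the lifts. At each lift the range of $Q$ is contained in that of $Q(d)$. So $Q$ has the same rank there as $Q^{(ij)}$, namely two. Infinitely many points of the oval occur in this way, because the boundary has dimension $2k-2>k-1$.

\emph{Step 2: the curve.} The semialgebraic set of rays of $L$ on which $Q$ has rank two thus contains an algebraic arc on which $\pi_{12}$ is not constant. Let $E$ be the irreducible projective curve containing this arc. We have $\rank Q\leq2$ on $E$, and Proposition \ref{construct} gives $\pi_{ij}E\subset E_{ij}$ for every pair.

Successive projection from coordinate points maps $E_{ij}$ isomorphically onto an elliptic normal curve in any three or more of its coordinates. The ratio of any two of its coordinates has degree two. If $\pi_{ij}$ is nonconstant on $E$, so is $\pi_{il}$, since they retain at least two common coordinates. Hence $E$ dominates every $E_{ij}$.

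We claim that the image of $E$ in any four coordinates is an elliptic normal quartic, which maps birationally onto its images in three coordinates. For $n\geq7$ this is now clear. For $n=5$, both $Y_i$ and $Z_i$ vanish on $E$. The image omitting $d_i$ therefore lies on two coprime quadrics, by (\ref{ff}), and has degree at most four. It has positive genus, since it dominates a smooth cubic. It is not planar, because both quadrics would then contain its plane. So it is an elliptic normal quartic, and its projections onto cubics are birational by degree. This proves the claim.

It follows that all projections of $E$ to three coordinates are birational. On the normalization of $E$, let $P_0$ be the pole divisor of $d_2/d_1$, of degree two. For $l\geq3$, the least common bound for the poles of $d_2/d_1$ and $d_l/d_1$ has degree three, so it is $P_0+x_l$ for a point $x_l$. By the claim, the $x_l$ are distinct. The functions
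\[
1,\ d_2/d_1,\ \ldots,\ d_n/d_1
\]
are thus independent, with poles bounded by the divisor $P_0+x_3+\cdots+x_n$ of degree $n$. By Riemann--Roch they form a basis of its linear system. Hence $E$ is an elliptic normal curve, and $x_l$ is the $l$th coordinate point. By symmetry, $E$ contains all coordinate points.

\emph{Step 3: the cone.} The real curve $E$ is isomorphic to $E_{12}$, so it has two real components. Let $O$ be the one above the oval. A symmetric matrix of rank at most two with a positive semidefinite principal submatrix of rank two is itself positive semidefinite. So all but finitely many points of $O$ are rays of $L$, and by closedness all are.

Thus $O$ lies in the open positive orthant. It is the oval of $E$ and contains no coordinate point. Lemma \ref{hull} shows that it generates $L$.
\end{proof}

Together with Theorem \ref{poly}, this completes the proof of Theorem \ref{main}.

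\section{\label{examples}Examples}

For the matrices (\ref{pair}), $\det Q$ equals, respectively,
\[
4\xi^2d_1d_2-(d_1-d_2)^2\quad\text{and}\quad 4(1+\xi^2)d_1d_2-(d_1+d_2)^2 .
\]
These polynomials coincide, so the closed reachable sets do too. The matrices are related by one pivot and a scaling.

Next take the three-site chain of \cite{SK}, together with a second matrix:
\[
A=\begin{bmatrix}-\xi&-1&0\\1&-\xi&-1\\0&1&-\xi\end{bmatrix},\qquad
A'=\begin{bmatrix}-\kappa&-s&0\\1&-\kappa&-s\\-1/\kappa&1&-\kappa\end{bmatrix}.
\]
Here $\kappa,s>0$ are defined by $\kappa-1/(2\kappa)=\xi$ and $s-1/s=1/\kappa^2$. For $\xi=1/2$, for example, $\kappa=1$ and $s$ is the golden ratio. Expansion gives
\[
\frac{\det Q_A}{2\xi}=\frac{\det Q_{A'}}{2\kappa s^2}
=4(1+\xi^2)d_1d_2d_3-(d_1+d_3)(d_1d_3+d_2^2).
\]
This is positive at $\one$, and $(s-1)^2<2<4\kappa^2$, so $A'$ is dissipative. The two systems have the same closed reachable sets.

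At site 2 we have $Y_2\doteq d_1d_3$, while $Z_2$ is not divisible by $d_3$. On the other hand, $Y_2'\doteq d_3(4\kappa^4d_1-d_3)$. The site is unmatched, so the matrices are twins. By Theorem \ref{main}, their two equivalence classes are the complete solution of Problem \ref{prob} for this chain.

More generally, an irreducible dissipative $3\times3$ matrix has a twin exactly when its cubic is smooth. This follows from the first paragraph of the proof of Proposition \ref{converse} and from Theorem \ref{main}(c). The chain shows that smooth cubics occur, so almost every such matrix has a twin.

Longer chains behave differently. If $A$ has a twin, then $Q(d)$ has rank two for some positive $d$. This is impossible when three sites are mutually uncoupled, since they give a positive diagonal submatrix of size three. With the result for even $n$, it follows that every irreducible dissipative tridiagonal matrix with $n\geq4$ is determined, up to equivalence, by $R_A(p)$ for one $p>0$.

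Finally, write $A=D^{-1}(J-Q/2)$ with $J$ skew-symmetric. The matrices admitting a positive point of rank two form a semialgebraic set of dimension at most
\[
(n-1)+\tfrac12n(n-1)+(2n-1),
\]
which is less than $n^2$ for $n\geq5$. For odd $n\geq5$, twins therefore exist but form a set of measure zero.

\section{Conclusion}

We have determined which irreducible dissipative systems (\ref{system}) have the same closed reachable set from a strictly positive starting point. In even dimension, scalings and pivots account for all of them. In odd dimension there is one further class precisely when the normal cone is elliptic. The limits of control with unlimited time thus retain almost all the information in the coupling matrix, although they need not distinguish coherent coupling from relaxation. We have not treated finite horizons, or identification from a single starting point with zero entries.

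\end{document}
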